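# The Projected Extragradient Method for Convex Programs without Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun proved that the extragradient method with backtracking converges when the Lagrangian of a continuously differentiable convex program has a saddle point, and is unbounded otherwise. We study the primal iterates without assuming a saddle point or a constraint qualification. Suppose that the optimal set is nonempty and bounded. Then the primal iterates are bounded, and if there is no saddle point, weighted averages of the intermediate primal points approach the optimal set. If the gradients are locally Lipschitz, the last primal iterate of the unchanged method approaches the optimal set. If the first trial step is divided by one plus the norm of the current multiplier, locally $1/2$-Hölder gradients suffice. The exponent $1/2$ is sharp: for every smaller exponent, both versions can have infeasible cluster points on a program with three variables and a unique solution.

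**Keywords:** convex programming; extragradient; backtracking; nonexistence of multipliers; last iterate; Hölder continuity.

## 1 Introduction

We study the convex program
$$\min\{f(x)\mid x\in X,\ g_i(x)\le 0,\ 1\le i\le m\}.\tag{CP}$$
Throughout, $X\subset\mathbb R^n$ is nonempty, closed and convex, and $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ are convex and continuously differentiable. Put
$$G=(g_1,\dots,g_m)^T,\qquad D=X\times\mathbb R^m_+,\qquad L(x,y)=f(x)+\langle y,G(x)\rangle .$$
Write $X^*$ for the optimal set, $f^*$ for the optimal value, and $D^*$ for the set of saddle points of $L$ over $D$.

**Definition 1.1.** Let $T(x,y)=(\nabla_xL(x,y),-G(x))$. We say that (CP) is *of class $C^{1,\nu}$*, $0<\nu\le1$, if $\nabla f,\nabla g_1,\dots,\nabla g_m$ are Hölder continuous with exponent $\nu$ on bounded sets.

The map $T$ is continuous and monotone on $D$, and $D^*$ is the solution set of the variational inequality for $T$ over $D$. Sun [17] analysed Korpelevich's extragradient method [8] with a backtracking search; a related search is due to Khobotov [6]. His main theorem says that the iterates $u^k=(x^k,y^k)$ converge to a saddle point if $D^*\neq\emptyset$. He also showed that they are unbounded if $D^*=\emptyset$. These results do not say whether $x^k$ solves a program such as $\min\{x\mid x^2\le0\}$, which has a unique solution but no multiplier.

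Later last-iterate results for the extragradient method, such as those of Cai, Oikonomou and Zheng [3] and of Shen and Kılınç-Karzan [15], also assume that the variational inequality is solvable. Without multipliers, the closest results concern other methods.

- The augmented Lagrangian method, which minimizes a subproblem at each step, is treated by Rockafellar [13] and by Andrews, Carpentier and Taylor [1].
- Lu, Su and Tan [9] prove primal convergence of Uzawa's method for strongly convex objectives.
- Malitsky [10, Theorem 1(iii)] proves that the *averages* of the primal-dual hybrid gradient iterates approach a nonempty bounded solution set, for linear constraints and an objective bounded below.
- Ryu, Liu and Yin [14, Lemma 5] obtain the optimal value as the *mean* and the *lower limit* of the Douglas–Rachford values, when there is no duality gap and the infimal displacement is zero.

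We know of no published last-iterate theorem for the extragradient method on general convex programs without saddle points.

The purpose of this paper is to remove the hypothesis $D^*\ne\emptyset$ from the primal part of Sun's theorem. If $X^*$ is nonempty and bounded, then $\{x^k\}$ is bounded (Theorem 4.1). If (CP) is feasible and $\{x^k\}$ is bounded, then every cluster point of $\{x^k\}$ is optimal in two cases (Theorem 4.2): for Sun's method in class $C^{1,1}$, and for a rescaled trial step in class $C^{1,1/2}$. In class $C^{1,1/2}$, Sun's method has only feasible cluster points, and at least one is optimal. Some smoothness beyond $C^1$ is necessary, since even feasibility can fail in every class $C^{1,\nu}$ with $\nu<1/2$ (Theorem 4.3).

Three difficulties arise. There is no point with respect to which the iterates are Fejér monotone. The steps may tend to zero as the multipliers grow, and the search test supplies neither a nonexpansive iteration nor a decreasing residual. Finally, a small residual does not control $\langle y,G(x)\rangle$ when $y$ is large. We overcome these by comparing the iterates with trajectories of the continuous saddle flow.

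Several ingredients have earlier sources. Comparing discrete schemes with contraction semigroups is classical [7], as is recurrence for such semigroups [4]. Moving reference points appear in last-iterate analyses of subgradient methods [18]. The argument for averages is the standard one [11], and the truncation in Theorem 4.2 follows [17].

## 2 Preliminaries and Lemmas

Norms are Euclidean. Let $P_D$ be the projection onto $D$, let $N_D$ be the normal cone map, and put
$$u(\alpha)=P_D(u-\alpha T(u)),\qquad A=T+N_D,\qquad Z(\theta)=\{z\in D\mid \operatorname{dist}(0,Az)\le\theta\}.$$
For $u\in D$ and $\alpha>0$, we have $u(\alpha)=u$ if and only if $u\in D^*$. For $u=(x,y)\in D$, $z=(p,q)\in D$ and $\xi\in Az$, convexity and monotonicity give
$$\langle T(u),u-z\rangle\ge L(x,q)-L(p,y),\tag{2.1}$$
$$\langle T(u),u-z\rangle\ge\langle\xi,u-z\rangle.\tag{2.2}$$

**Lemma 2.1** (cf. [5]). *For $u\in D$, the quantity $\|u(\alpha)-u\|$ is nondecreasing and $\|u(\alpha)-u\|/\alpha$ is nonincreasing in $\alpha>0$.*

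*Proof.* Let $\alpha<\alpha'$, $v=u-u(\alpha)$ and $v'=u-u(\alpha')$. The two projection inequalities give $\langle v/\alpha-v'/\alpha',v-v'\rangle\le0$. Hence
$$(\|v\|/\alpha-\|v'\|/\alpha')(\|v\|-\|v'\|)\le0.$$
If either assertion failed, this product would be positive. □

**Lemma 2.2** ([12, Theorem 3], [2, Theorem 3.1]). *The operator $A$ is maximal monotone with domain $D$. Each point of $D$ starts a unique Lipschitz curve $w$ in $D$ with $-w'\in Aw$ almost everywhere. The distance between two such curves is nonincreasing. A curve starting in $Z(\theta)$ stays in $Z(\theta)$ and is $\theta$-Lipschitz.*

We call these curves *trajectories*, and those starting in $Z(\theta)$ *$\theta$-trajectories*. By maximality, $Z(\theta)$ is closed and $(I+WA)^{-1}$ is defined everywhere for $W>0$.

**Lemma 2.3.** *Let $w$ be a trajectory such that $w([0,W])$ is covered by $H$ closed sets of diameter at most $\varepsilon$. Then $\{\sigma\in[0,W]\mid\|w(\sigma)-w(W)\|\le\varepsilon\}$ has measure at least $W/H$.*

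*Proof.* One of the sets is visited on a closed set of times $J\subset[0,W]$ of measure at least $W/H$. Let $\sigma_0=\max J$. For $\sigma\in J$, Lemma 2.2 gives
$$\|w(\sigma+W-\sigma_0)-w(W)\|\le\|w(\sigma)-w(\sigma_0)\|\le\varepsilon.\qquad□$$

**Lemma 2.4.** *Let $x^*\in X^*$, $z=(x,y)\in D$ and $\xi\in Az$. Then*
$$\|G(x)_+\|\le\|\xi\|,\qquad f(x)-f^*\le\langle\xi,z-(x^*,0)\rangle .$$

*Proof.* Normals to $\mathbb R_+^m$ are nonpositive, so the $y$-part of $\xi$ satisfies $G(x)\le-\xi_y$. By (2.1),
$$\langle\xi,z-(x^*,0)\rangle\ge\langle T(z),z-(x^*,0)\rangle\ge f(x)-L(x^*,y)\ge f(x)-f^*.\qquad□$$

Define
$$d(y)=\inf_{x\in X}L(x,y),\qquad h(x)=\inf_{x'\in\mathbb R^n}\{\|G(x')_+\|+\|x-x'\|\}.$$
The function $h$ is convex, nonnegative and $1$-Lipschitz, and it vanishes exactly where $G\le0$. If $X^*\neq\emptyset$, Lemma 2.4 gives
$$h(x)\le\theta+\operatorname{dist}((x,y),Z(\theta)).\tag{2.3}$$

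**Lemma 2.5.** *Suppose that $X^*$ is nonempty and bounded. Then there are $\mu,c,C>0$ such that*
$$f(x)+\mu h(x)\ge c\|x\|-C\qquad(x\in X).\tag{2.4}$$
*Moreover, $\sup_{y\ge0}d(y)=f^*$.*

*Proof.* Take an open ball centred at $x^*\in X^*$ that contains $X^*$. At each point of $X$ on its boundary, either $h>0$ or $f>f^*$. By compactness, $f+\mu h-f^*$ is bounded below there by a positive constant when $\mu$ is large. This convex function vanishes at $x^*$, so it grows at least linearly on $X$ outside the ball. This proves (2.4).

For $\mu'\ge\mu$, (2.4) shows that $f+\mu'\|G_+\|$ has minimizers over $X$, all in one compact set. Their cluster points as $\mu'\to\infty$ are feasible, so the minimum values tend to $f^*$. By the minimax theorem [16], these values equal $\sup\{d(y)\mid y\ge0,\ \|y\|\le\mu'\}$. □

## 3 Algorithm

**Algorithm 1 (projected extragradient method).** Fix $s>0$, $\beta,\eta\in(0,1)$, $u^0\in D$, and one of the rules
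$$\text{(R1)}\quad s_k=s,\qquad\qquad\text{(R2)}\quad s_k=\frac{s}{1+\|y^k\|}.$$
While $u^k=(x^k,y^k)\notin D^*$, perform the following steps.

(i) Let $\alpha_k$ be the largest $\alpha\in\{s_k,\beta s_k,\beta^2s_k,\dots\}$ such that
$$\alpha^2\|T(u^k(\alpha))-T(u^k)\|^2\le\eta\|u^k(\alpha)-u^k\|^2.\tag{3.1}$$

(ii) Set
$$\bar u^k=(\bar x^k,\bar y^k)=u^k(\alpha_k),\qquad u^{k+1}=P_D(u^k-\alpha_kT(\bar u^k)).\tag{3.2}$$

**Remarks on the algorithm**

(i) Rule (R1) is exactly Sun's method. When $D^*\ne\emptyset$, the multipliers are bounded by (3.3) below, and (R2) is one of the variable trial steps allowed in [17].

(ii) The search terminates. Indeed, $T(u^k(\alpha))\to T(u^k)$ as $\alpha\to0$, while $\|u^k(\alpha)-u^k\|/\alpha$ stays away from zero by Lemma 2.1. If the algorithm stops, it has found a saddle point, so we consider only infinite sequences.

(iii) The proofs use only (3.2) and the following property of the steps.

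> **(P)** The step $\alpha_k\le s_k$ satisfies (3.1). Either $\alpha_k=s_k$, or $\alpha_k/\beta\le s_k$ and $\alpha_k/\beta$ violates (3.1).

We write
$$\kappa=1-\eta,\qquad e_k=\|\bar u^k-u^k\|,\qquad r_k=e_k/\alpha_k,\qquad t_k=\sum_{j<k}\alpha_j .$$
The first estimate is the computation in the proof of [17, Theorem 4.1], with an arbitrary reference point.

**Lemma 3.1.** *We have $\|u^{k+1}-\bar u^k\|\le\sqrt\eta\,e_k$ and $\bar u^k\in Z(2r_k)$. For every $z\in D$,*
$$\|u^{k+1}-z\|^2\le\|u^k-z\|^2-\kappa e_k^2-2\alpha_k\langle T(\bar u^k),\bar u^k-z\rangle.\tag{3.3}$$

*Proof.* Drop the index $k$ and write $u^+=u^{k+1}$. The first bound follows from (3.1) and nonexpansiveness of $P_D$. The vector $(u-\bar u)/\alpha+T(\bar u)-T(u)$ lies in $A\bar u$ and has norm at most $2r$.

The projection inequality for $u^+$ gives
$$\|u^+-z\|^2\le\|u-z\|^2-e^2-\|u^+-\bar u\|^2+2\langle u-\alpha T(\bar u)-\bar u,u^+-\bar u\rangle-2\alpha\langle T(\bar u),\bar u-z\rangle .$$
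By the projection inequality for $\bar u$, the fourth term on the right is at most
$$2\alpha\langle T(u)-T(\bar u),u^+-\bar u\rangle\le\eta e^2+\|u^+-\bar u\|^2.\qquad□$$

**Lemma 3.2.** *If $\{u^k\}$ and $\{t_k\}$ are bounded, then $u^k$ converges to a saddle point.*

*Proof.* Since $\|u^{k+1}-u^k\|\le\alpha_k\|T(\bar u^k)\|$ is summable, $u^k$ has a limit $u$. The $s_k$ stay away from zero and $\alpha_k\to0$, so $\alpha_k/\beta$ violates (3.1) for large $k$. By Lemma 2.1,
$$\|T(u^k(\alpha_k/\beta))-T(u^k)\|\ge\sqrt\eta\,\|u^k(s)-u^k\|/s.$$
The left side tends to zero. Hence $u(s)=u$. □

The next lemma replaces the fixed reference point in (3.3) by a moving one.

**Lemma 3.3.** *Let $w$ be a $\theta$-trajectory on $[t_a,\infty)$. For $k\ge a$,*
$$\|u^{k+1}-w(t_{k+1})\|^2\le\|u^k-w(t_k)\|^2+2\theta\alpha_ke_k-\kappa e_k^2.\tag{3.4}$$
*Consequently,*
$$\|u^k-w(t_k)\|^2+\frac\kappa2\sum_{a\le j<k}e_j^2\le\|u^a-w(t_a)\|^2+\frac{2\theta^2}{\kappa}\sum_{a\le j<k}\alpha_j^2.\tag{3.5}$$

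*Proof.* Let $w_0=w(t_k)$ and $w_1=w(t_{k+1})$, and let $\tilde w$ be the mean of $w$ over $[t_k,t_{k+1}]$. Apply (3.3) and (2.2) with $z=w(\sigma)$ and $\xi=-w'(\sigma)$, and average over this interval. Since $\|u^{k+1}-z\|^2-\|u^k-z\|^2$ is affine in $z$, we get
$$\|u^{k+1}-\tilde w\|^2-\|u^k-\tilde w\|^2+\|\bar u^k-w_1\|^2-\|\bar u^k-w_0\|^2\le-\kappa e_k^2.$$
Expanding the squares shows that $\|u^{k+1}-w_1\|^2-\|u^k-w_0\|^2$ equals the left side plus
$$2\langle u^{k+1}-\bar u^k,\tilde w-w_1\rangle+2\langle u^k-\bar u^k,w_0-\tilde w\rangle .$$
Both $\|\tilde w-w_0\|$ and $\|\tilde w-w_1\|$ are at most $\theta\alpha_k/2$, so this correction is at most $2\theta\alpha_ke_k$. This proves (3.4). Young's inequality and summation give (3.5). □

The following lemma takes the place of monotonicity of the residual.

**Lemma 3.4.** *Let $j<k$, $r_j\le\theta$, and $\theta_\ell=(4/\kappa)^\ell\theta$. For every integer $N\ge1$,*
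$$\operatorname{dist}(u^k,Z(2\theta_N))^2\le s^2\theta_N^2+\frac4N\sum_{j<i<k}e_i^2.$$

*Proof.* Fix $0\le\ell<N$, and let $j'$ be the last index in $[j,k)$ with $r_{j'}\le\theta_\ell$. Start a trajectory at $\bar u^{j'}$ at time $t_{j'+1}$. By Lemma 3.1, it is a $2\theta_\ell$-trajectory, and its initial distance from $u^{j'+1}$ is at most $s\theta_\ell$.

For $j'<i<k$ we have $r_i>\theta_\ell$, and the increment in (3.4) is $\alpha_i^2(4\theta_\ell r_i-\kappa r_i^2)$. It is nonpositive if $r_i\ge\theta_{\ell+1}$, and at most $4e_i^2$ otherwise. Therefore
$$\operatorname{dist}(u^k,Z(2\theta_N))^2\le s^2\theta_N^2+4\sum_{j<i<k,\ \theta_\ell<r_i<\theta_{\ell+1}}e_i^2.$$
The index sets for different $\ell$ are disjoint. Averaging over $\ell$ proves the claim. □

## 4 Convergence Properties

Unless stated otherwise, the results of this section hold for both rules and all $s,\beta,\eta,u^0$. The letter $C$ denotes constants that may depend on the problem and the generated sequence, but not on the iteration indices or on the auxiliary parameters $N,M,\varepsilon$.

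Suppose for the moment that $X^*$ is nonempty and bounded, and fix $x^*\in X^*$. Summing (3.3) with $z=(x^*,q)$ and using (2.1), we obtain, for every $q\ge0$,
$$\|u^k-(x^*,q)\|^2+\kappa\sum_{j<k}e_j^2+2\sum_{j<k}\alpha_j\big(L(\bar x^j,q)-f^*\big)\le\|u^0-(x^*,q)\|^2.\tag{4.1}$$
Here $L(\bar x^j,q)\ge d(q)$, and $d(q)$ can be made arbitrarily close to $f^*$ by Lemma 2.5. Thus $\{u^k\}$ is bounded if $\{t_k\}$ is. If instead $t_k\to\infty$, then
$$\|u^k\|^2+\sum_{j<k}e_j^2=o(t_k).\tag{4.2}$$
For $K\ge1$, define $\Lambda_K\ge1$ by
$$\Lambda_K^2=1+\frac1{t_K}\sum_{k<K}\alpha_k\|\bar x^k\|^2.$$

**Lemma 4.1.** *Suppose that $X^*$ is nonempty and bounded and that $t_k\to\infty$. For every large $K$, with $t=t_K$ and $\tau=\sqrt t$, there are an index $a$ with $t_a\le t/2$ and a $(C\Lambda_K/\tau)$-trajectory $w$ on $[t_a,\infty)$ such that*
$$\|u^k-w(t_k)\|^2+\sum_{a\le j<k}e_j^2\le C\Lambda_K^2\qquad(a\le k\le K).$$

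*Proof.* Write $\Lambda=\Lambda_K$ and $\lambda_k=\alpha_k/\tau$. For large $K$, we have $\lambda_k\le s/\tau\le\kappa/4$.

*Step 1: two reference sequences.* Fix $q^0\ge0$ with $d(q^0)>-\infty$, and put $p^K=x^*$. Average the multipliers forward in time and the primal points backward:
$$q^{k+1}=(1-\lambda_k)q^k+\lambda_k\bar y^k,\qquad p^k=(1-\lambda_k)p^{k+1}+\lambda_k\bar x^k\qquad(0\le k<K).$$
Since $L$ is convex in $x$ and affine in $y$,
$$\lambda_k\big[L(p^{k+1},\bar y^k)-L(\bar x^k,q^k)\big]\le L(p^{k+1},q^{k+1})-L(p^k,q^k).\tag{4.3}$$
Put $E_k=\|x^k-p^k\|^2$ and $F_k=\|y^k-q^k\|^2$. Convexity of the squared norm gives $F_{k+1}\le(1-\lambda_k)\|y^{k+1}-q^k\|^2+\lambda_ke_k^2$. Hence
$$\|y^{k+1}-q^k\|^2\ge(1+\lambda_k)F_{k+1}-2\lambda_ke_k^2.$$
Also,
$$\|x^k-p^{k+1}\|^2\le E_k+2\lambda_k\langle x^k-p^{k+1},\bar x^k-p^{k+1}\rangle\le E_k+3\lambda_k\|\bar x^k-p^{k+1}\|^2+\lambda_ke_k^2.$$

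Apply (3.3) with $z=(p^{k+1},q^k)$, and insert (2.1), (4.3) and the last two bounds. Summing, and using $\kappa-3\lambda_k\ge\lambda_k$, gives
$$\sum_{k<K}\lambda_k(F_{k+1}+e_k^2)\le E_0+F_0+3\sum_{k<K}\lambda_k\|\bar x^k-p^{k+1}\|^2+2\tau\big(f^*-d(q^0)\big).$$
Summing $\|p^k\|^2\le(1-\lambda_k)\|p^{k+1}\|^2+\lambda_k\|\bar x^k\|^2$ yields
$$\|p^0\|^2+\sum_{k<K}\lambda_k\|p^{k+1}\|^2\le\|x^*\|^2+\tau\Lambda^2.$$
So the right side of the preceding estimate is at most $C\tau\Lambda^2$.

Finally, $\|\bar y^k-q^k\|=\|\bar y^k-q^{k+1}\|/(1-\lambda_k)\le2(\sqrt{F_{k+1}}+e_k)$. With $V_k=\|\bar u^k-(0,q^k)\|^2+e_k^2$, we conclude that
$$\sum_{k<K}\lambda_kV_k\le C\tau\Lambda^2.$$

*Step 2: a window with little movement.* The interval $[t/4,t/2)$ contains $\lfloor\tau/8\rfloor$ disjoint half-open intervals of length $2\tau$. One of them, $J$, satisfies
$$\sum_{t_k\in J}\lambda_kV_k\le C\Lambda^2.$$
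The indices with $t_k$ in the first half of $J$ have total weight $\sum\lambda_k\ge1/2$. So one of them, $a$, has $V_a\le C\Lambda^2$.

Let $b$ be the first index with $t_b\ge t_a+\tau$. Then $W=t_b-t_a$ lies in $[\tau,2\tau]$, and $t_k\in J$ for $a\le k<b$. By the Cauchy–Schwarz inequality, $\sum_{a\le k<b}\lambda_k\sqrt{V_k}\le C\Lambda$. In particular, $\|q^k-q^a\|\le C\Lambda$ for these $k$. Thus both $u^a$ and
$$\tilde u=\frac1W\sum_{a\le k<b}\alpha_k\bar u^k$$
lie within $C\Lambda$ of $(0,q^a)$.

*Step 3: the trajectory.* Let $z=(I+WA)^{-1}u^a$, so that $\xi=(u^a-z)/W\in Az$. Summing (3.3) over $a\le k<b$ and using (2.2) gives
$$0\le\|u^a-z\|^2-2\langle u^a-z,\tilde u-z\rangle=-\|u^a-z\|^2-2\langle u^a-z,\tilde u-u^a\rangle .$$
Hence $\|u^a-z\|\le2\|\tilde u-u^a\|\le C\Lambda$, and $z\in Z(C\Lambda/\tau)$. Start $w$ at $z$ at time $t_a$. The assertion follows from (3.5), because $\sum_{j<K}\alpha_j^2\le s\tau^2$. □

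**Theorem 4.1.** *If $X^*$ is nonempty and bounded, then $\{x^k\}$ is bounded.*

*Proof.* By (4.1), we may assume that $t_k\to\infty$. By (4.2), $\Lambda_K\le C\sqrt{t_K}$. Hence the speed bounds in Lemma 4.1 are at most a constant $\theta_*$.

Let $w(t_K)=(x',y')$ be given by that lemma. Its norm is at most $C\sqrt{t_K}$, so Lemma 2.4 gives $f(x')\le f^*+C\Lambda_K$ and $h(x')\le\theta_*$. By (2.4), $\|x'\|\le C\Lambda_K$. Together with Lemmas 4.1 and 3.1, this gives
$$\|x^K\|+\|\bar x^{K-1}\|+\operatorname{dist}(u^K,Z(\theta_*))\le C\Lambda_K.\tag{4.4}$$
After enlarging $C$, this holds for all $K\ge1$. It remains to bound $\Lambda^*_K=\max_{1\le k\le K}\Lambda_k$.

Put $\theta=\max\{r_0,4\theta_*/\kappa\}$. Given $k\ge1$, let $j<k$ be the last index with $r_j\le\theta$. Start a trajectory at time $t_{j+1}$ from a point of $Z(\theta_*)$ nearest to $u^{j+1}$. For $j<i<k$, we have $2\theta_*\alpha_ie_i\le\kappa e_i^2/2$. Thus (3.4) and (4.4) imply
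$$\sum_{j<i<k}e_i^2\le C(\Lambda_k^*)^2.$$
Lemma 3.4 and (2.3) now give, for every $N$,
$$h(x^k)\le C_N+C\Lambda_k^*/\sqrt N,$$
where $C_N$ depends on $N$ but not on $k$.

Average (2.4) at the points $\bar x^k$, $k<K$, with weights $\alpha_k/t_K$, and use $h(\bar x^k)\le h(x^k)+e_k$. The average of $f(\bar x^k)$ is bounded above, by (4.1) with $q=0$. The average of $e_k$ is at most $(s\sum_{k<K}e_k^2/t_K)^{1/2}$, which is bounded by (4.2). Therefore
$$\frac1{t_K}\sum_{k<K}\alpha_k\|\bar x^k\|\le C\big(C_N+\Lambda_K^*/\sqrt N\big),$$
after enlarging $C_N$. By (4.4), $\|\bar x^k\|\le C\Lambda_K^*$ for $k<K$. It follows that
$$(\Lambda_K^*)^2\le1+C\Lambda_K^*\big(C_N+\Lambda_K^*/\sqrt N\big).$$
Fix $N$ with $C/\sqrt N\le1/2$. Then $\Lambda_K^*$ is bounded, and (4.4) completes the proof. □

We now state the main theorem. Its hypothesis holds when $D^*\ne\emptyset$, by (3.3). It also holds when $X^*$ is nonempty and bounded, by Theorem 4.1.

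**Theorem 4.2.** *Suppose that (CP) is feasible and $\{x^k\}$ is bounded. Then $X^*\neq\emptyset$, and the following statements hold.*

*(i) If $\sum\alpha_k<\infty$, then $u^k$ converges to a saddle point. Otherwise the averages $\hat x^K=t_K^{-1}\sum_{k<K}\alpha_k\bar x^k$ are bounded, and all their cluster points lie in $X^*$.*

*(ii) If (CP) is of class $C^{1,1/2}$, then every cluster point of $\{x^k\}$ is feasible, and at least one lies in $X^*$.*

*(iii) Every cluster point of $\{x^k\}$ lies in $X^*$ if (CP) is of class $C^{1,1}$, or if it is of class $C^{1,1/2}$ and rule (R2) is used.*

*Proof.* **Reduction to compact $X$.** By Lemma 3.1,
$$e_k\le\|\bar x^k-x^{k+1}\|+\|x^{k+1}-x^k\|+s\|G(x^k)\|\le\sqrt\eta\,e_k+C.$$
So $\{e_k\}$ is bounded. By Lemma 2.1, $\|u^k(\alpha_k/\beta)-u^k\|\le e_k/\beta$. For every large $R$, the set $X_R=\{x\in X\mid\|x\|\le R\}$ therefore contains a feasible point and the primal parts of all $u^k$, $\bar u^k$ and $u^k(\alpha_k/\beta)$.

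Replacing $X$ by $X_R$ changes none of these projections, so it preserves (3.2) and (P). A point that is optimal, or a saddle point, for all large $R$ has the same property for (CP). Thus (i) for the truncated problems implies (i) for (CP), and in particular $X^*\ne\emptyset$. Taking $R$ so large that $X_R$ meets $X^*$ then transfers (ii) and (iii).

We may therefore assume that $X$ is compact. Then $X^*$ is nonempty and compact, $\Lambda_K\le C$, and $f$ is Lipschitz on $X$.

**Proof of (i).** If $\{t_k\}$ is bounded, (4.1) and Lemma 3.2 apply, and all the assertions of the theorem follow. Assume from now on that $t_k\to\infty$. By (4.1) and convexity, every cluster point $x$ of $\{\hat x^K\}$ satisfies $L(x,q)\le f^*$ for all $q\ge0$. Hence $x$ is feasible and optimal.

**Proof of (ii).** Let (CP) be of class $C^{1,\nu}$, with $\nu=1/2$ or $\nu=1$. For large $K$, put
$$t=t_K,\qquad\tau=\sqrt t,\qquad Y=1+\max_{k\le K}\|y^k\|.$$
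By (4.2), $Y=o(\tau)$. By Lemma 4.1,
$$\sum_{t/2\le t_k<t}\alpha_kr_ke_k=\sum_{t/2\le t_k<t}e_k^2\le C.\tag{4.5}$$
So some index $j$ with $t/2\le t_j<3t/4$ has $r_je_j\le C/t$. Since $e_j^2\le sr_je_j$, we have $e_j\le\beta$ for large $K$.

We claim that $r_j\le CYe_j^\nu$. If $\alpha_j=s_j$, this follows from $s_j\ge s/Y$. Otherwise put $u'=u^j(\alpha_j/\beta)$ and $e'=\|u'-u^j\|$. Lemma 2.1 gives $e_j\le e'\le e_j/\beta\le1$. The failure of (3.1) and the Hölder assumption give
$$\sqrt\eta\,\beta r_j\le\frac{\sqrt\eta\,e'}{\alpha_j/\beta}<\|T(u')-T(u^j)\|\le CY(e')^\nu\le CYe_j^\nu .$$
This proves the claim.

Write $\rho_K=r_j$. The claim gives $\rho_K^{1+\nu}\le CY(r_je_j)^\nu\le CYt^{-\nu}$. Since $Y=o(\sqrt t)$, we obtain
$$\rho_K\to0\quad(\nu=1/2\text{ or }1),\qquad\qquad\rho_K^2Y\to0\quad(\nu=1).\tag{4.6}$$
Fix $N$ and put $\vartheta_K=2(4/\kappa)^N\rho_K$. Lemma 3.4 and (4.5) show that
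$$\operatorname{dist}(u^k,Z(\vartheta_K))\le C/\sqrt N+s\vartheta_K\qquad(j<k\le K).\tag{4.7}$$
By (2.3), $\limsup_Kh(x^K)\le C/\sqrt N$. Since $N$ is arbitrary, all cluster points are feasible.

By (4.1) with $q=0$, the weighted averages of $f(\bar x^k)$ have upper limit at most $f^*$. By (4.2), those of $e_k$ tend to zero. Hence $\liminf_kf(x^k)\le f^*$, and some cluster point is optimal.

**Proof of (iii).** By (ii), it suffices to show that $\limsup_Kf(x^K)\le f^*$. Fix $N,M\ge1$ and $\varepsilon>0$. Below, $o(1)$ refers to $K\to\infty$ with these parameters fixed.

Put $Y'=1+\|y^K\|$, let $b$ be the last index with $t_b\le t-MY'$, and put $W=t-t_b$. Then $MY'\le W\le MY'+s$. For large $K$, we have $W\le\tau$ and $b>j$. The trajectory in Lemma 4.1 has speed at most $C/\tau$, so
$$\|u^k-u^K\|\le C\qquad(b\le k\le K).\tag{4.8}$$

We next show that
$$\vartheta_K^2\sum_{b\le k<K}\alpha_k^2=o(1).\tag{4.9}$$
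In class $C^{1,1}$, the sum is at most $s(MY+s)$, and (4.6) applies. Under (R2), (4.8) gives $\alpha_k\le C/Y'$ for $b\le k<K$. The sum is then at most $C(M+s)$, and $\vartheta_K\to0$ suffices.

Let $v=(v_x,v_y)$ be the trajectory that starts at time $t_b$ from a point of $Z(\vartheta_K)$ nearest to $u^b$. By (3.5), (4.7) and (4.9),
$$\max_{b\le k\le K}\|u^k-v(t_k)\|\le C/\sqrt N+o(1).\tag{4.10}$$
The speed of $v$ is $o(1)$. So for large $K$, the set $v([t_b,t])$ lies in a ball of radius $C$ about $u^K$. This ball is covered by $H$ closed sets of diameter at most $\varepsilon$, where $H=H(\varepsilon)$ does not depend on $K$, $M$ or $N$.

Apply Lemma 2.4 with $\xi=-v'$ and integrate. With $z^*=(x^*,0)$, we get
$$\frac1W\int_{t_b}^t\big(f(v_x(\sigma))-f^*\big)\,d\sigma\le\frac{\|v(t_b)-z^*\|^2-\|v(t)-z^*\|^2}{2W}\le\frac{CY'}{W}\le\frac CM .$$
The same lemma gives $\|G(v_x)_+\|\le\vartheta_K$. By compactness of $X$, the integrand is therefore at least $-o(1)$, uniformly on $[t_b,t]$. By Lemma 2.3, it is at least $f(v_x(t))-f^*-C\varepsilon$ on a set of measure at least $W/H$. Consequently,
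$$f(v_x(t))-f^*\le C\varepsilon+H\big(C/M+o(1)\big).$$
Together with (4.10), this gives
$$\limsup_Kf(x^K)-f^*\le C\big(\varepsilon+H(\varepsilon)/M+1/\sqrt N\big).$$
Let $M,N\to\infty$, and then let $\varepsilon\to0$. □

**Corollary 4.1.** *Suppose that $X^*$ is nonempty and bounded. Assume that (CP) is of class $C^{1,1}$, or that it is of class $C^{1,1/2}$ and (R2) is used. Then*
$$\operatorname{dist}(x^k,X^*)\to0,\qquad f(x^k)\to f^*,\qquad G(x^k)_+\to0.$$
*In particular, if the optimal solution is unique, then $x^k$ converges to it.*

The next consequence is a primal counterpart of Sun's existence criterion. It needs no Hölder assumption.

**Corollary 4.2.** *Suppose that (CP) is feasible and $X^*$ is bounded, possibly empty. Then (CP) has an optimal solution if and only if $\{x^k\}$ is bounded.*

We finally show that the exponent $1/2$ in Theorem 4.2 cannot be lowered.

**Theorem 4.3.** *For every $\nu\in(0,1/2)$, there is a program of class $C^{1,\nu}$ with $X=\mathbb R^3$, two constraints and a unique optimal solution, with the following property. For all $s,\beta,\eta$ and either rule, some initial point produces a bounded primal sequence with an infeasible cluster point.*

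*Proof.* Choose an odd positive integer $p$ with $\epsilon=1/\nu-2-1/p>0$. Let
$$f=-x_1-x_2,\qquad g_1=x_1,\qquad g_2=\frac{x_2^{p+1}}{p+1}+\frac{|x_3|^{1+\nu}}{1+\nu}.$$
The unique solution is $x=0$. There is no saddle point, because $\partial L/\partial x_2=-1$ at $x=0$. Put
$$\zeta=x_1+\mathrm i(y_1-1),\qquad B=y_2x_2^p,\qquad\Gamma=y_2|x_3|^\nu\operatorname{sign}x_3.$$
Then $T=(y_1-1,\ B-1,\ \Gamma,\ -x_1,\ -g_2)$. We show that the third coordinate forces the steps to be square summable, so that the rotation of $\zeta$ never dies out.

Define
$$\delta=\tfrac12\Big(1-\max_{0\le r\le1}r(1-r)^\nu\Big),\qquad\gamma_0=\frac3{1-\sqrt\eta},\qquad\gamma_1=\frac{\delta\beta\sqrt\eta}{24},$$
$$C_1=\gamma_0^{1/\nu}+2\big(\gamma_0^{1/\nu}+2^{1/\nu}\big)/\gamma_1,\qquad\gamma_2=2C_1^\nu.$$
Start with $\zeta=1/2$, $B=\Gamma=1$ and $y_2=Y_0$, where $Y_0$ is large. We prove by induction that all iterates satisfy
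$$\tfrac14\le|\zeta|\le\tfrac12,\qquad\tfrac12\le B\le2,\qquad\gamma_1\le\Gamma\le\gamma_2,\qquad y_2\ge Y_0.\tag{4.11}$$
In this proof, $o(1)$ refers to $Y_0\to\infty$, uniformly under (4.11), and constants do not depend on $Y_0$. A bar marks a value at the trial point, and a superscript $+$ marks a value at the next iterate.

*Step size.* Under (4.11), $x_2$, $x_3$ and $g_2$ are positive and $o(1)$. Hence $\|T(u)\|\le\Gamma+2$. For the accepted step, (3.1) gives $|\bar\Gamma-\Gamma|\le\sqrt\eta(\Gamma+2)$, so
$$\bar\Gamma\ge(1-\sqrt\eta)\Gamma-2\ge-2.\tag{4.12}$$
Since $\bar y_2\ge y_2$, it follows that $\bar x_3\ge-(2/y_2)^{1/\nu}$. Therefore
$$\alpha=\frac{x_3-\bar x_3}{\Gamma}\le\frac{\Gamma^{1/\nu}+2^{1/\nu}}{\gamma_1}\,y_2^{-1/\nu}.\tag{4.13}$$

For any step $\alpha=O(y_2^{-1/\nu})$, we have $\alpha y_2=o(1)$. For such a step, the projections are inactive and $\bar y_2,y_2^+\in[y_2,y_2+\alpha]$. All components of $T(\bar u)-T(u)$ except the third are $o(1)$. For the accepted step, $B^+=B+o(1)$ as well.

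*Bounds on $B$.* We have $x_2^+=x_2+\alpha(1-\bar B)$. If $B<3/4$, then $x_2$ increases, so $B^+\ge B$. If $B>3/2$, then $0<x_2^+\le x_2-\alpha/4$, so
$$B^+\le B(1+\alpha/y_2)\big(1-\alpha/(4x_2)\big)\le B.$$
Together with $B^+=B+o(1)$, these facts give $1/2\le B^+\le2$.

*Lower bound on $\Gamma$.* We have $x_3^+=x_3-\alpha\bar\Gamma$. If $\bar x_3\le0$, then $\Gamma^+\ge\Gamma$. If $\bar x_3>0$, put $r=\alpha\Gamma/x_3\in(0,1)$. Then
$$x_3^+=x_3\big(1-(\bar y_2/y_2)\,r(1-r)^\nu\big)\ge\delta x_3,$$
so $\Gamma^+\ge\delta\Gamma$. It remains to show that $\bar x_3\le0$ when $\Gamma<\gamma_1/\delta$.

In that case, consider any trial step $\alpha\le x_3/(\beta\Gamma)$. This bound is $O(y_2^{-1/\nu})$. We have $|\bar x_3|\le x_3/\beta$, and hence $|\bar\Gamma-\Gamma|\le3\Gamma/\beta<\sqrt\eta/8$. The other components of $T(\bar u)-T(u)$ are $o(1)$, while $\|\bar u-u\|/\alpha\ge|\zeta|\ge1/4$. So every such step passes (3.1). Since $s_k\ge s/(3+y_2)>x_3/\Gamma$, the accepted step exceeds $x_3/\Gamma$. Thus $\bar x_3<0$, and $\Gamma^+\ge\gamma_1$ in all cases.

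*Upper bound on $\Gamma$.* If $\Gamma\ge\gamma_0$, then (4.12) gives $\bar\Gamma\ge1$. Thus $0<x_3^+\le x_3-\alpha$, and
$$\Gamma^+\le\Gamma(1+\alpha/y_2)(1-\nu\alpha/x_3)\le\Gamma.$$
If $\Gamma<\gamma_0$, then (4.12) and (4.13) give $x_3^+\le x_3+2\alpha\le C_1y_2^{-1/\nu}$. Hence $\Gamma^+\le\gamma_2$.

*Bounds on $\zeta$.* Since $\bar B\ge1/4$ and $\bar y_2\le2y_2$,
$$y_2^+-y_2\ge\frac{\alpha\bar x_2^{p+1}}{p+1}\ge C^{-1}\alpha\,y_2^{-1-1/p}.$$
With (4.13) and $y_2^+\le2y_2$, this yields
$$\alpha^2\le C(y_2^+-y_2)\,y_2^{-1-\epsilon}\le C\int_{y_2}^{y_2^+}\sigma^{-1-\epsilon}\,d\sigma.$$
The sum of the squares of all steps taken so far is therefore at most $CY_0^{-\epsilon}\le3/4$. A direct calculation gives
$$\zeta^+=(1-\alpha^2+\mathrm i\alpha)\zeta,\qquad(1-\alpha^2)|\zeta|^2\le|\zeta^+|^2\le|\zeta|^2.$$
Hence $1/4\le|\zeta^+|\le1/2$, which completes the induction.

The primal sequence is bounded and $D^*=\emptyset$, so $\sum\alpha_k=\infty$ by Theorem 4.2(i). The increments of the argument of $\zeta^k$ are positive, tend to zero, and have a divergent sum. Meanwhile $|\zeta^k|$ decreases to a limit of at least $1/4$. Thus $\limsup_kx_1^k\ge1/4$, and some cluster point violates $g_1\le0$. □

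For programs with a nonempty bounded optimal set, $1/2$ is therefore the exact Hölder threshold for two properties: feasibility of all cluster points under Sun's rule, and optimality of all cluster points under (R2). We have not determined whether Sun's rule makes every cluster point optimal when $1/2\le\nu<1$. We also do not claim convergence to a single point when $D^*=\emptyset$ and the optimal solution is not unique.
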